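\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\P{\mathbb P}\def\E{\mathbb E}\def\R{\mathbb R}
\def\a{\alpha}\def\s{\sigma}\def\e{\varepsilon}
\def\F{\mathcal F}\def\M{\mathcal M}
\DeclareMathOperator*{\argmin}{argmin}

\title{Worst-case coverage of smoothed bootstrap confidence intervals\\ in monotone regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the expected fraction of the design points at which the smoothed bootstrap intervals of \cite{GJ}, with nominal level $1-\a$, miss a monotone regression function. For sub-Gaussian errors, a linear boundary correction and any bandwidth with $h\to0$ and $nh^3\to\infty$, we show that the supremum of this fraction over all monotone functions with a given bound is, for large samples and small $\a$, of exact order $1/\log(1/\a)$. The lower bound comes from staircases close to an arbitrary smooth function with positive slope. In the limit, the $95\%$ intervals can miss more than $9\%$ of the points and the $99\%$ intervals more than $4.5\%$. For normal errors, no other intervals of the same length improve on the order $1/\log(1/\a)$.
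\end{abstract}

\section{Introduction}
Confidence intervals for a monotone function are usually judged by plotting their coverage along the curve, for a few smooth test functions. One attraction of a shape constraint, however, is that it can replace smoothness assumptions. It is therefore natural to ask how much of the observed coverage remains if the function is only known to be monotone.

We observe
\[
Y_i=f(X_i)+\e_i,\qquad i=1,\dots,n,
\]
where $f$ is nondecreasing on $[0,1]$. The $X_i$ are the order statistics of a sample from a distribution $G$ with a continuous, strictly positive density $g$ on $[0,1]$. The errors are i.i.d.\ and independent of the $X_i$, with mean zero, variance $\s_0^2>0$, and $\E e^{\lambda\e_i}\le e^{\lambda^2\bar\s^2/2}$ for all $\lambda$. Let $\hat f_n$ be the monotone least squares estimator (LSE), extended to $[0,1]$ as a left-continuous step function. Its smoothed version (SLSE) is
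\begin{equation}\label{slse}
\tilde f_{nh}(t)=\int K_h(t-x)\hat f_n(x)\,dx,\qquad t\in[h,1-h],\qquad K_h(u)=h^{-1}K(u/h),
\end{equation}
continued along its tangents on $[0,h)$ and $(1-h,1]$. Here $K$ is a symmetric, twice continuously differentiable probability density with support $[-1,1]$ and $K(0)>0$. Throughout, $h=h_n$ is nonrandom and
\[
h\to0,\qquad nh^3\to\infty .
\]

In Section 4 of \cite{GJ}, Groeneboom and Jongbloed keep the $X_i$ fixed and generate new responses by adding resampled centered residuals $Y_j-\tilde f_{nh}(X_j)$ to $\tilde f_{nh}(X_i)$. Let $\hat f_n^*$ be the LSE in such a sample, and $Q_p^*(t)$ the conditional $p$-quantile of $\hat f_n^*(t)-\tilde f_{nh}(t)$. The resulting interval is
\begin{equation}\label{ci}
C_n(t)=\bigl[\hat f_n(t)-Q^*_{1-\a/2}(t),\ \hat f_n(t)-Q^*_{\a/2}(t)\bigr].
\end{equation}
They show that, for $h\asymp n^{-1/5}$ and a fixed smooth function with positive derivative, its coverage tends to $1-\a$. In contrast with the credible intervals of \cite{CG}, it then needs no correction, and in their simulations it is close to the nominal level already for $n=100$. Smoothing as a remedy for the inconsistency of the ordinary bootstrap goes back to \cite{Kos,SBW,SX}; see also \cite{GS} and the recent paper \cite{TYDH}. These consistency results concern one fixed function.

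One cannot hope for uniform coverage at every point, since next to a jump the LSE is not even consistent. We ask for much less, and only consider the \emph{average noncoverage}
\[
R_n(f)=\E_f\,\frac1n\#\{i:f(X_i)\notin C_n(X_i)\}.
\]
This criterion is familiar from smoothing splines \cite{Wahba,Nychka}; see also \cite{CLM}. Let $\M_A$ be the set of nondecreasing functions with $|f|\le A$. Our main result is that, for every $A>0$,
\begin{equation}\label{main}
\frac{1-o(1)}{9\sqrt3\,\log(1/\a)}\le\liminf_{n\to\infty}\sup_{f\in\M_A}R_n(f)\le\limsup_{n\to\infty}\sup_{f\in\M_A}R_n(f)\le\frac{C}{\log(1/\a)},
\end{equation}
where $o(1)$ refers to $\a\downarrow0$, and $C$ does not depend on $\a$ or $A$. So the intervals do have a guarantee that is uniform over $\M_A$, but to halve the worst-case bound one has to square $\a$.

The reason is that the SLSE cannot see steps much shorter than $h$, whereas the LSE can. On a fine staircase the bootstrap reports the tails of Chernoff's distribution, of the form $\exp(-cx^3)$. But the LSE has a spike next to each jump, and the fraction of points where its rescaled error exceeds $x$ can be of order $x^{-3}$. The critical role of the exponent $3$ is known from Zhang's $\ell_p$ risk bounds \cite{Zhang}, and inequality (\ref{weak}) below is in the spirit of that paper. That the LSE has many non-Chernoff limits when $f$ varies with $n$ is shown in \cite{MSK}. We know of no earlier lower or upper bound for the worst-case average coverage of the smoothed bootstrap.

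In Section \ref{sec:near} we determine the bootstrap quantiles in a neighborhood of a smooth function. Section \ref{sec:lower} gives the lower bound in (\ref{main}), with an explicit value for each $\a$. We also show there that, if the slope is at most $\rho$ times that of the smooth function, the worst case in the neighborhood is $\a^{1/\rho+o(1)}$. The upper bound in (\ref{main}) is proved in Section \ref{sec:upper}. In Section \ref{sec:any} we show for normal errors that no other choice of center improves the order. The proofs of three lemmas are in the Appendix.

\section{The intervals near a smooth regression function}\label{sec:near}
By Bernstein's inequality and the Borel--Cantelli lemma we have, almost surely,
\begin{equation}\label{design}
\frac{\#\{i:X_i\in I\}}{nG(I)}\longrightarrow1,\qquad\text{uniformly over intervals $I\subset[0,1]$ of length at least }n^{-3/4}.
\end{equation}
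In the proofs we condition on a design sequence with this property. Since we are dealing with bounded fractions, the conditioning is removed by Fatou's lemma. We write $\mu_i,\hat\mu_i,\tilde\mu_i$ for the values of $f,\hat f_n,\tilde f_{nh}$ at $X_i$.

We have $\hat\mu_j=\max_{u\le j}\min_{v\ge j}\bar Y_{uv}=\min_{v\ge j}\max_{u\le j}\bar Y_{uv}$, where $\bar Y_{uv}$ is the mean of $Y_u,\dots,Y_v$. So if $j\le v$ and $\hat\mu_j>\mu_v+y$, the mean of $\e_u,\dots,\e_v$ exceeds $y$ for some $u\le j$. The maximal inequality for the exponential supermartingale, together with the mirror image of this argument, gives for $y>0$
\begin{equation}\label{basic}
\P(\hat\mu_j>\mu_v+y)\vee\P(\hat\mu_v<\mu_j-y)\le\exp\{-(v-j+1)y^2/(2\bar\s^2)\}.
\end{equation}
Suppose that $\mu$ increases by at most $V$ on an interval $I$ of indices. Split $I$ into at most $1+2V/x$ runs on which $\mu$ increases by at most $x/2$, and sum (\ref{basic}) over each run, with $v$ its last index and $y=x/2$. This yields
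\begin{equation}\label{weak}
\E\,\#\{i\in I:\hat\mu_i-\mu_i>x\}\le\frac{8\bar\s^2}{x^2}\Bigl(1+\frac{2V}x\Bigr),\qquad x>0,
\end{equation}
and the same bound holds for $\mu_i-\hat\mu_i$.

The next two lemmas are proved in the Appendix. The second is a triangular array version of the usual argument based on the switch relation; compare \cite{MSK}. We write $d_2$ for the Mallows distance, $F$ for the law of $\e_1$, and $W$ for standard two-sided Brownian motion.

\begin{lemma}\label{lem:res}
Let $F_n^*$ be the empirical law of the centered residuals. Uniformly in $f\in\M_A$, we have $\|\hat f_n\|_\infty=O_p(1)$ and $d_2(F_n^*,F)=o_p(1)$.
\end{lemma}

\begin{lemma}\label{lem:local}
For each $n$, let $\hat\mu$ be the isotonic regression of $\mu_j+e_j$, $1\le j\le n$, where $\mu$ is nondecreasing and the $e_j$ are i.i.d.\ with a centered law $F_n$ such that $d_2(F_n,F)\to0$. Let $w_n\to0$ be positive, $k_n=\s_0^2/w_n^2$, and $\min(i_n,n-i_n)/k_n\to\infty$. Suppose that, for some $a_n$ and almost all $s\in\R$,
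\[
(\mu_{i_n+\lceil k_ns\rceil}-a_n)/w_n\longrightarrow m(s),
\]
where $m$ is finite and takes both positive and negative values. Then $\nu_n=\#\{j:\hat\mu_j\le a_n\}$ satisfies
\[
\frac{\nu_n-i_n}{k_n}\stackrel{\mathcal D}\longrightarrow T=\argmin_{s\in\R}\Bigl\{W(s)+\int_0^sm(u)\,du\Bigr\},
\]
and $\P(\hat\mu_{i_n}>a_n)\to\P(T<0)$.
\end{lemma}

Let $Z=\argmin_s\{W(s)+s^2\}$ have Chernoff's distribution, and define $q_\a$ by $\P(|Z|>q_\a)=\a$. By \cite{G89}, $Z$ has a positive symmetric density and
\begin{equation}\label{tail}
\log\P(|Z|>q)\sim-\tfrac23q^3,\quad q\to\infty,\qquad\text{so that}\qquad\tfrac23q_\a^3\sim\log(1/\a),\quad\a\downarrow0 .
\end{equation}
Brownian scaling shows that, in Lemma \ref{lem:local},
\begin{equation}\label{linear}
m(s)=\frac{s}{4q^3}-z\quad\Longrightarrow\quad T\stackrel{\mathcal D}=4q^3z+4q^2Z,\qquad\P(T<0)=\P(Z>qz).
\end{equation}

Now fix a function $f_0$ with a continuous, strictly positive derivative on $[0,1]$, for instance the function $f_0(x)=x^2+x/5$ used in \cite{CG,GJ}. Choose $\delta_n$ with $n^{-1/3}\ll\delta_n\ll h$, and put
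\[
\F_n=\{f\text{ nondecreasing}:\|f-f_0\|_\infty\le\delta_n\},\qquad
w_n(t;q)=q\Bigl(\frac{4\s_0^2f_0'(t)}{ng(t)}\Bigr)^{1/3}.
\]
We call a sequence of indices $i_n$ \emph{interior} if $X_{i_n}$ stays in a compact subset of $(0,1)$. A limit relation which holds for all interior sequences holds uniformly outside an arbitrarily small fraction of the indices, and this suffices for averages over the design.

\begin{lemma}\label{lem:quant}
Let $\bar R_n(f;q)=\E_f\,n^{-1}\#\{i:|\hat\mu_i-\mu_i|>w_n(X_i;q)\}$ and $0<q'<q_\a<q''$. Then, uniformly in $f\in\F_n$,
\[
\bar R_n(f;q'')-o(1)\le R_n(f)\le\bar R_n(f;q')+o(1).
\]
Moreover, the expected fraction of the design points at which $C_n(X_i)$ is longer than $2w_n(X_i;q'')$ tends to zero, uniformly in $f\in\F_n$.
\end{lemma}

\begin{proof}
Take $f_n\in\F_n$ and an interior sequence $i_n$, and write $t=X_{i_n}$ and $w_n=w_n(t;q_\a)$. By (\ref{basic}) with $v-j=\lceil n^{2/3}\rceil$,
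\[
\E|\hat f_n(x)-f_0(x)|=O(\delta_n+n^{-1/3})=o(h),
\]
uniformly on compact subsets of $(0,1)$. Hence
\[
\sup_{|s-t|\le h}\Bigl|\tilde f_{nh}'(s)-\int K_h(s-x)f_0'(x)\,dx\Bigr|\le\frac{\|K'\|_\infty}{h^2}\int_{t-2h}^{t+2h}|\hat f_n(x)-f_0(x)|\,dx=o_p(1).
\]
Every subsequence has a further subsequence along which this convergence and $d_2(F_n^*,F)\to0$ hold almost surely. Since $h\gg n^{-1/3}$, we can then apply Lemma \ref{lem:local} to the bootstrap sample, with $a_n=\tilde f_{nh}(t)+zw_n$. By (\ref{design}) the limit is $m(s)=s/(4q_\a^3)-z$. So (\ref{linear}) shows that the bootstrap probability of $\hat f_n^*(t)-\tilde f_{nh}(t)>zw_n$ tends to $\P(Z>q_\a z)$. It follows that $Q^*_{1-\a/2}(t)/w_n\to1$ and $Q^*_{\a/2}(t)/w_n\to-1$ in probability, which implies all assertions.
\end{proof}

\begin{remark}\label{rem:boundary}
In \cite{GJ} the continuation of (\ref{slse}) to the boundary strips has an additional quadratic term, taken from \cite{GJ2}. Lemma \ref{lem:quant} holds for any continuation which is uniformly bounded in probability, including this one with the bandwidths used there. Indeed, such a change alters only $O(nh)$ uncentered residuals, by bounded amounts. It also alters the cumulative sums of the bootstrap means by $o_p(n)$, and by a constant between the strips. On the strips, the cumulative sums of $\tilde\mu_j-a_n$ exceed their minimum by an amount of order $n$, so the minimizer $\nu_n$ is unaffected with probability tending to one. Theorems \ref{th:stair} and \ref{th:lip} therefore apply to the original procedure as well.
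\end{remark}

\section{Undercoverage of the smoothed bootstrap}\label{sec:lower}
\subsection{Staircase functions}
Let $\phi$ and $\bar\Phi$ be the standard normal density and tail function.

\begin{theorem}\label{th:stair}
For every $\a\in(0,1)$,
\[
\liminf_{n\to\infty}\sup_{f\in\F_n}R_n(f)\ge\gamma(\a):=\frac{2}{3L}\bigl\{1-12\,\bar\Phi(\sqrt L)\bigr\},\qquad L=4\sqrt3\,q_\a^3 .
\]
As $\a\downarrow0$, $\gamma(\a)\sim1/\{9\sqrt3\log(1/\a)\}$.
\end{theorem}

Choosing $f_0$ with $\|f_0\|_\infty<A$, we get the first inequality in (\ref{main}). Note that $\gamma(\a)$ does not depend on $f_0$, $g$, the error distribution, the kernel or the bandwidth. Table \ref{tab} gives some values, based on the quantiles in \cite{GW}.

\begin{table}[ht]\centering
\begin{tabular}{l|cccc}
$\a$&0.10&0.05&0.01&0.002\\\hline
$q_\a$&0.8451&0.9982&1.2867&1.5167\\
$\gamma(\a)$, rounded down&0.120&0.091&0.045&0.027
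\end{tabular}
\caption{Nominal noncoverage and the lower bound of Theorem \ref{th:stair}.}\label{tab}
\end{table}

The proof rests on the following calculation for Brownian motion.

\begin{lemma}\label{lem:bm}
Let $L>0$ and let $T$ be as in Lemma \ref{lem:local}, with $m(s)=\sqrt3\lceil s/L\rceil-1$. Then, with $T^-=\max(-T,0)$,
\[
\E\min(T^-,L)\ge\tfrac13-4\bar\Phi(\sqrt L).
\]
\end{lemma}

\begin{proof}
Let $T_0$ be the minimizer for the function $m_0$ equal to $-1$ on $(-\infty,0]$ and to $b=\sqrt3-1$ on $(0,\infty)$. We have $\int_0^sm\ge\int_0^sm_0$ for all $s$, with equality on $[-L,L]$. So $T=T_0$ if $T_0\in[-L,0)$.

Let $-M$ and $-M'$ be the minima of $W(s)+\int_0^sm_0$ over $s\le0$ and over $s\ge0$, and let $-S$ be the location of the first. The variables $M$ and $M'$ are exponential with rates $2$ and $2b$, and $(M,S)$ is independent of $M'$. By Williams' path decomposition \cite{Wil}, given $M=y$, the variable $S$ is distributed as the first passage time to $y$ of Brownian motion with drift $1$. In particular $\E(S|M)=M$, and
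\[
\E T_0^-=\E\bigl[S1_{\{M>M'\}}\bigr]=\int_0^\infty2ye^{-2y}(1-e^{-2by})\,dy=\frac12-\frac1{2(1+b)^2}=\frac13 .
\]
The joint density of $(M,S)$ is
\[
2e^{-2y}\frac{y}{\sqrt{2\pi s^3}}\,e^{-(y-s)^2/(2s)}\le2s^{-3/2}\phi(\sqrt s)\,ye^{-y}.
\]
Hence $\E[S1_{\{S>L\}}]\le\int_L^\infty2s^{-1/2}\phi(\sqrt s)\,ds=4\bar\Phi(\sqrt L)$. Now use $\min(T^-,L)\ge T_0^--S1_{\{S>L\}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stair}]
For $q,\kappa>0$, write $w_n(t)=w_n(t;q)$ and define $0=\tau_0<\tau_1<\cdots$ by
\begin{equation}\label{cells}
\int_{\tau_k}^{\tau_{k+1}}\frac{f_0'(t)}{w_n(t)}\,dt=\kappa .
\end{equation}
The cells $[\tau_k,\tau_{k+1})$ have length of order $n^{-1/3}$. A last incomplete cell, on which we take all functions below to be constant, can be ignored. Let $n_k$ be the number of design points in cell $k$. By uniform continuity and (\ref{design}), uniformly in $k$,
\begin{equation}\label{cellsize}
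f_0(\tau_{k+1})-f_0(\tau_k)\sim\kappa\,w_n(\tau_k),\qquad n_k\sim4\kappa q^3\s_0^2/w_n(\tau_k)^2 .
\end{equation}

Take $q>q_\a$ and $\kappa=\sqrt3$, and let $f_n=f_0(\tau_k)$ on cell $k$. Then $\|f_n-f_0\|_\infty=O(n^{-1/3})$, so $f_n\in\F_n$ for large $n$. Consider a sequence of cells $k=k(n)$ whose last indices $i_n$ form an interior sequence. Apply Lemma \ref{lem:local} with $w_n$ equal to the supremum of $w_n(t)$ over the cell, and $a_n=f_0(\tau_k)+w_n$. By (\ref{cellsize}) the limit $m$ is the function of Lemma \ref{lem:bm}, with $L=4\sqrt3q^3$. The fraction of the points of the cell at which $\hat\mu_i>a_n$ is
\[
\min\{(i_n-\nu_n)^+/n_k,\,1\}\stackrel{\mathcal D}\longrightarrow\min(T^-,L)/L,
\]
and at all these points $\hat\mu_i-\mu_i>w_n(X_i)$. Reversing the order of the indices and the signs of the responses, we get the same limit for the downward errors at the left end of the cell. Therefore
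\[
\liminf_{n\to\infty}\bar R_n(f_n;q)\ge\frac2L\Bigl\{\frac13-4\bar\Phi(\sqrt L)\Bigr\}.
\]
Apply Lemma \ref{lem:quant} and let $q\downarrow q_\a$. The last assertion follows from (\ref{tail}).
\end{proof}

It is not essential that the staircases are discontinuous, nor that they change with $n$.

\begin{corollary}\label{cor}
Suppose that the errors have a density, and let $\a\in(0,1)$. Then Theorem \ref{th:stair} remains true if the supremum is restricted to infinitely differentiable functions with strictly positive derivative. Moreover, in the space of continuous nondecreasing functions with the supremum norm, the functions $f$ with $\limsup_nR_n(f)\ge\gamma(\a)$ contain a dense $G_\delta$ set.
\end{corollary}

\begin{proof}
Fix $n$. If $f^{(k)}\to f$ almost everywhere, the laws of the data converge in total variation, since translation is continuous in $L_1$. The intervals are closed, so Fatou's lemma gives $\liminf_kR_n(f^{(k)})\ge R_n(f)$. The first assertion follows by mollifying the staircase and adding a small multiple of the identity.

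We also see that the sets $\bigcup_{n\ge N}\{f:R_n(f)>\gamma(\a)-1/N\}$ are open. They are dense, by the first assertion, because the admissible functions $f_0$ are dense. Now apply Baire's theorem.
\end{proof}

\subsection{Functions with bounded slope}
For $\rho\ge1$, let $\F_n(\rho)$ consist of the $f\in\F_n$ such that $f(t)-f(s)\le\rho\{f_0(t)-f_0(s)\}$ for all $s\le t$. On this class the worst case is a power of $\a$, and the exponent can be found exactly.

\begin{theorem}\label{th:lip}
For $\rho\ge1$ and $\a\in(0,1)$,
\[
\frac1\rho\,\P\bigl(|Z|>\rho^{-1/3}q_\a\bigr)\le\liminf_{n\to\infty}\sup_{f\in\F_n(\rho)}R_n(f)\le\limsup_{n\to\infty}\sup_{f\in\F_n(\rho)}R_n(f)\le4\exp\Bigl(-\frac{2q_\a^3}{3\rho}\Bigr).
\]
Both outer terms are $\a^{1/\rho+o(1)}$ as $\a\downarrow0$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:quant} it suffices to prove the bounds for $\bar R_n(f;q)$, with an arbitrary $q>0$ in place of $q_\a$. Put $L=4q^3/\rho$.

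Divide $[0,1]$ into cells of equal length, of order $\delta_n$ and at most $\delta_n/\|f_0'\|_\infty$. On the cell $[a,b]$ let
\[
f_n(t)=\min\bigl\{f_0(a)+\rho(f_0(t)-f_0(a)),\,f_0(b)\bigr\}.
\]
Then $f_n\in\F_n(\rho)$, and the slope is $\rho f_0'$ at a fraction $1/\rho+o(1)$ of the design points. Since $\delta_n\gg n^{-1/3}$, Lemma \ref{lem:local} applies at all but an arbitrarily small fraction of these points, with $a_n=\mu_i\pm w_n(X_i;q)$ and $m(s)=s/L\mp1$. The lower bound follows from (\ref{linear}), with $q$ replaced by $\rho^{-1/3}q$.

For the upper bound, let $i=i_n$ be interior and $f\in\F_n(\rho)$. The LSE is nondecreasing in each response. So $\P(\hat\mu_i>\mu_i+w_n(X_i;q))$ does not decrease if we replace each $\mu_j$ by $\mu_i+\rho\{f_0(X_j)-f_0(X_i)\}^+$. For these means, Lemma \ref{lem:local} applies with $m(s)=s^+/L-1$. With $M$ as in the proof of Lemma \ref{lem:bm}, $T<0$ implies that $M+W(s)\ge s-s^2/(2L)$ for all $s\ge0$. Averaging over $s\in[0,L]$ gives $M+N\ge L/3$, where $N=L^{-1}\int_0^LW$ is $N(0,L/3)$ and independent of $M$. Hence
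\[
\P(T<0)\le e^{-L/3}\,\E e^M\,\E e^N=2e^{-L/6}.
\]
Downward errors are treated in the same way. The last assertion follows from (\ref{tail}).
\end{proof}

\section{An upper bound for all monotone functions}\label{sec:upper}
For a general monotone function there need not be a slope to estimate, and the bootstrap need not be consistent. Still, the order found in Theorem \ref{th:stair} is the worst that can occur.

\begin{theorem}\label{th:upper}
There is a constant $C$, depending only on $g$, $K$ and the error distribution, such that for all $A>0$ and $\a\in(0,1)$,
\[
\limsup_{n\to\infty}\sup_{f\in\M_A}R_n(f)\le\frac C{\log(1/\a)}.
\]
\end{theorem}

We rescale so that $\s_0=1$. In place of the slope we use a one-sided scale. For a nondecreasing sequence $\mu_1,\dots,\mu_n$, extended by $\mu_j=\infty$ for $j>n$, and for $B>0$, let
\[
r_i=r_i(\mu,B)=\min\{r\ge1:(\mu_{i+r}-\mu_i)\sqrt r>B\}.
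\]
Then $r_i\le n+1-i$ and
\begin{equation}\label{scale}
\mu_{i+r_i}-\mu_i>B/\sqrt{r_i},\qquad\mu_{i+r_i-1}-\mu_i\le\sqrt2B/\sqrt{r_i}.
\end{equation}
For $B\ge1$, put $M_i=\lceil r_i/B^2\rceil$, and call $i$ \emph{regular} if $M_i<i$ and $\mu_i-\mu_{i-M_i}\le B/\sqrt{M_i}$.

The theorem follows from two lemmas. The first shows that errors of size $B/\sqrt{r_i}$ are rare on average. The second, proved in the Appendix, shows that at regular indices their probability is at least $e^{-C_0B^2}$; it will be applied to the bootstrap sample.

\begin{lemma}\label{lem:cover}
Let $\mu$ be nondecreasing and $B\ge1$.
\begin{enumerate}
\item[(i)] For $\beta\in(0,1]$, \ $\E\,\#\{i:\hat\mu_i-\mu_i>\beta B/\sqrt{r_i}\}\le320\,\bar\s^2n/(\beta^3B^2)$.
\item[(ii)] At most $12n/B^2$ indices with $r_i\ge B^2$ are not regular.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $i_1=1$ and $i_{k+1}=i_k+r_{i_k}$ until $n+1$ is reached. This divides the indices into blocks $I_k=[i_k,i_{k+1})$ of sizes $n_k$. Let $\rho_k=n_k+n_{k+1}$, where $n_{k+1}=0$ for the last block, so that $\sum_k\rho_k\le2n$. The inequality $(\mu_v-\mu_u)\sqrt{v-u}\le B$ passes from an interval $[u,v]$ to its subintervals. Therefore $i+r_i$ is nondecreasing in $i$, and
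\begin{equation}\label{blocks}
i_{k+1}-i\le r_i\le\rho_k,\qquad i\in I_k.
\end{equation}

(i) Consider a nonempty set $E_{kj}=\{i\in I_k:2^j\le r_i<2^{j+1}\}$, with smallest element $u$. By (\ref{blocks}) we have $2^j\le\rho_k$ and $E_{kj}\subset[u,u+r_u)$. By (\ref{scale}), $\mu$ increases by at most $V=\sqrt2B2^{-j/2}$ on this interval. So (\ref{weak}), with $x=\beta B2^{-(j+1)/2}$, bounds the contribution of $E_{kj}$ by $40\,\bar\s^22^{j+1}/(\beta^3B^2)$. Finally, $\sum_k\sum_{j:2^j\le\rho_k}2^{j+1}\le8n$.

(ii) Only blocks with $\rho_k\ge B^2$ matter. For such a block let $\ell=\lceil\rho_k/B^2\rceil\le2\rho_k/B^2$. By (\ref{blocks}), $M_i\le\ell$ on $I_k$. So $i\in I_k$ is regular if $i-\ell\ge i_k$ and $\mu_i-\mu_{i-\ell}\le B/\sqrt\ell$. If $\ell\le n_k$, then (\ref{scale}) gives
\[
\sum_{i=i_k+\ell}^{i_{k+1}-1}(\mu_i-\mu_{i-\ell})\le\ell\,\sqrt2B/\sqrt{n_k},
\]
and at most $\sqrt2\,\ell$ of the terms exceed $B/\sqrt\ell$. Hence the block contains at most $3\ell$ indices which are not regular. This is trivially true if $\ell>n_k$. Now sum over $k$.
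\end{proof}

\begin{lemma}\label{lem:push}
There is an absolute constant $C_0$ such that for each $B\ge5$ there are $n_0$ and $\eta_0>0$, depending only on $B$ and $F$, with the following property. Let $\hat\mu$ be the isotonic regression of $\mu_j+e_j$, where $\mu$ is nondecreasing and the $e_j$ are i.i.d.\ with a centered law within $d_2$-distance $\eta_0$ of $F$. If $i$ is regular and $r_i\ge n_0$, then
\[
\P\bigl(\hat\mu_i-\mu_i>B/(2\sqrt{r_i})\bigr)\ge e^{-C_0B^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:upper}]
All constants below depend only on $g$, $K$ and $F$, and all estimates are uniform in $f\in\M_A$. We bound the expected number of $i$ with $\hat\mu_i-\mu_i>Q^*_{1-\a/2}(X_i)$. The other side is treated by reversing order and signs. We may assume that $\a$ is small.

\smallskip\noindent\emph{Step 1: the SLSE inherits the increments of the LSE.}
Choose $\eta\in(0,1)$ and $k_0>0$ with $K\ge k_0$ on $[-\eta,\eta]$. Since $\tilde f_{nh}'(s)=\int K_h(s-y)\,d\hat f_n(y)$, we have for $h\le t<t'\le1-h$
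\[
\tilde f_{nh}(t')-\tilde f_{nh}(t)\ge k_0\min\Bigl\{\frac{t'-t}h,\frac\eta2\Bigr\}\bigl\{\hat f_n(t'+\eta h/2)-\hat f_n(t-\eta h/2)\bigr\}.
\]
Let $D=\lfloor c_1nh\rfloor$, with $c_1>0$ so small that, for large $n$, every interval of length $\eta h/2$ contains more than $3D$ design points. By (\ref{design}) there is a $c_2\in(0,1)$ such that
\begin{equation}\label{inherit}
\tilde\mu_{i'}-\tilde\mu_i\ge c_2\min\{(i'-i)/D,1\}\,(\hat\mu_{i'+3D}-\hat\mu_{i-3D})
\end{equation}
whenever $i'-i\ge n^{1/3}$ and $X_i,X_{i'}\in[h,1-h]$. We discard all indices within $10D$ of an index $j$ with $X_j\notin[h,1-h]$. There are $O(nh)=o(n)$ of these. Define $\tilde B$ and $B$ by
\[
e^{-C_0\tilde B^2}=\a,\qquad B=2\tilde B/c_2,
\]
and let $r_i=r_i(\mu,B)$ and $\tilde r_i=r_i(\tilde\mu,\tilde B)$.

\smallskip\noindent\emph{Step 2: a nonrandom scale for the error.}
Let $J_l=\{lD+1,\dots,(l+1)D\}$ and $V_l=\mu_{(l+2)D}-\mu_{lD+1}$. Call $J_l$ \emph{steep} if $V_l>B/\sqrt D$, and \emph{flat} otherwise. For $i\in J_l$ define
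\[
s_i=\begin{cases}\lceil(BD/V_l)^{2/3}\rceil&\text{if $J_l$ is steep},\\ r_i&\text{if $J_l$ is flat},\end{cases}\qquad x_i=B/\sqrt{s_i}.
\]
In the flat case $s_i>D$. Since $V_l\le2A$ and $D\gg n^{2/3}$, we have in the steep case, for large $n$,
\begin{equation}\label{steep}
n^{1/3}\le s_i\le D,\qquad x_iD/s_i\le V_l\le2^{3/2}x_iD/s_i.
\end{equation}
By (\ref{weak}) and (\ref{steep}), a steep set $J_l$ contains in expectation at most $C_\beta D/B^2$ indices with $\hat\mu_i-\mu_i>\beta x_i$. Using Lemma \ref{lem:cover}(i) for the flat sets, we get for each $\beta\in(0,1]$
\begin{equation}\label{rare}
\E\,\#\{i:\hat\mu_i-\mu_i>\beta x_i\}\le C'_\beta\,n/B^2 .
\end{equation}

\smallskip\noindent\emph{Step 3: comparison of the scales.}
We claim that $\tilde r_i\le C_1s_i$, except on a random set of indices of expected size at most $Cn/B^2$. Write $s=s_i$ and $x=x_i$. The inequality
\begin{equation}\label{rise}
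\tilde\mu_{i+2s}-\tilde\mu_i\ge c_2x/2=\tilde B/\sqrt s
\end{equation}
implies $\tilde r_i\le2s$.

Suppose first that $i$ belongs to a steep $J_l$. By (\ref{basic}), with probability at least $1-2e^{-B^2/(32\bar\s^2)}$,
\[
\hat\mu_{i-3D}\le\mu_{lD+1}+V_l/4,\qquad\hat\mu_{i+2s+3D}\ge\mu_{(l+2)D}-V_l/4.
\]
Then (\ref{inherit}) and (\ref{steep}) give (\ref{rise}).

Suppose next that $i$ belongs to a flat $J_l$. If $i+2s>n$ or $X_{i+2s}>1-h$, then $\tilde r_i\le n+1-i\le C_1s$, because $s>D$. Otherwise (\ref{basic}) and (\ref{scale}) show that, with probability at least $1-e^{-B^2/(32\bar\s^2)}$,
\[
\hat\mu_{i+2s}\ge\mu_{i+s}-x/4\ge\mu_i+3x/4.
\]
If also $\hat\mu_i\le\mu_i+x/4$, then (\ref{inherit}) gives (\ref{rise}). The claim now follows from (\ref{rare}) with $\beta=1/4$.

\smallskip\noindent\emph{Step 4: the bootstrap quantile.}
By Lemma \ref{lem:res}, $\|\tilde f_{nh}'\|_\infty=O_p(1/h)$. In view of (\ref{design}), it follows that $\max_i(\tilde\mu_{i+r}-\tilde\mu_i)=O_p(n^{-3/4}/h)=o_p(1)$ for each fixed $r$. So, with probability tending to one, $\tilde r_i\ge\max(n_0,\tilde B^2)$ for all retained $i$, and $d_2(F_n^*,F)\le\eta_0$.

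On this event apply Lemmas \ref{lem:cover}(ii) and \ref{lem:push} to the nondecreasing sequence $\tilde\mu$, the number $\tilde B$ and the error law $F_n^*$. For all but $12n/\tilde B^2$ retained indices, the bootstrap error exceeds $\tilde B/(2\sqrt{\tilde r_i})$ with conditional probability at least $\a$. For those which are also not exceptional in Step 3, we get
\[
Q^*_{1-\a/2}(X_i)\ge\frac{\tilde B}{2\sqrt{\tilde r_i}}\ge\beta x_i,\qquad\beta=\frac{c_2}{4\sqrt{C_1}}.
\]
By (\ref{rare}), the expected number of $i$ with $\hat\mu_i-\mu_i>Q^*_{1-\a/2}(X_i)$ is therefore at most $Cn/B^2+o(n)$. Since $B^2$ is a constant multiple of $\log(1/\a)$, this proves the theorem.
\end{proof}

\section{Other intervals of the same length}\label{sec:any}
One might try to remove the spikes by centering the intervals at another estimator, such as the SLSE itself. We show that this cannot improve the order, and that the order depends only on the length of the intervals.

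Let $W_1,W_2$ be independent standard Brownian motions, and define
\[
\Lambda_j(s)=\int_0^se^{W_j(u)-u/2}\,du,\qquad\psi(L)=\int_0^1\E\min\bigl\{\Lambda_1(uL),\Lambda_2((1-u)L)\bigr\}\,du .
\]
By Dufresne's identity \cite{Duf}, $\Lambda_j(\infty)$ is distributed as $2$ divided by a standard exponential variable. So, by monotone convergence,
\begin{equation}\label{psi}
\psi(L)\uparrow4\int_0^\infty\frac{e^{-x}-e^{-2x}}x\,dx=4\log2,\qquad L\to\infty.
\end{equation}

\begin{theorem}\label{th:any}
Let the errors be normal and $q>0$. Let $C_n'(t)$ be arbitrary intervals based on the data, which may also depend on $f_0$, $g$ and $\s_0$. Then
\[
\liminf_{n\to\infty}\sup_{f\in\F_n}\E_f\,\frac1n\#\bigl\{i:f(X_i)\notin C_n'(X_i)\text{ or }|C_n'(X_i)|>2w_n(X_i;q)\bigr\}\ge\frac{\psi(32q^3)}{32q^3}.
\]
\end{theorem}

\begin{proof}
We reduce the problem to a series of change-point problems. Take the cells (\ref{cells}) with $\kappa>2$, and let $H_k=f_0(\tau_{k+1})-f_0(\tau_k)$. Choose independent points $\xi_k$, independently of the design and the errors, where the law $\Pi_k$ of $\xi_k$ is $G$ conditioned on cell $k$. Let $f=f_0(\tau_k)$ on $[\tau_k,\xi_k)$ and $f=f_0(\tau_{k+1})$ on $[\xi_k,\tau_{k+1})$. For large $n$ this random function belongs to $\F_n$, so it suffices to bound the expectation with respect to this prior.

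Let $X_i$ belong to cell $k$. By (\ref{cellsize}), an interval of length at most $2w_n(X_i;q)$ contains at most one of the two possible values of $f(X_i)$. The probability that $i$ is counted is therefore at least the Bayes risk $b_i$ for deciding between $\xi_k\le X_i$ and $\xi_k>X_i$. The responses in the other cells are independent of $\xi_k$ and of the responses in cell $k$. Let $p_z$ be the density of the latter when $\xi_k=z$. Then
\[
b_i=\E\min\Bigl\{\int_{z\le X_i}\frac{p_z}{p_{X_i}}\,d\Pi_k(z),\ \int_{z>X_i}\frac{p_z}{p_{X_i}}\,d\Pi_k(z)\Bigr\},
\]
where the expectation is taken under $p_{X_i}$. Under this law we can represent $\log(p_z/p_{X_i})$ as $W_1(v)-v/2$ for $z\le X_i$, and as $W_2(v)-v/2$ for $z>X_i$. Here $v=v(z)$ is $H_k^2/\s_0^2$ times the number of design points whose means differ under $p_z$ and $p_{X_i}$.

By (\ref{cellsize}), $n_kH_k^2/\s_0^2\to L=4\kappa^3q^3$. Take any sequence of cells, and let $X_i$ have rank $\lceil un_k\rceil$ in its cell, where $0<u<1$. By (\ref{design}), the images under $v$ of the two parts of $\Pi_k$ converge weakly to $1/L$ times Lebesgue measure on $[0,uL]$ and on $[0,(1-u)L]$. Continuity of the Brownian paths and Fatou's lemma give
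\[
\liminf_{n\to\infty}b_i\ge L^{-1}\,\E\min\bigl\{\Lambda_1(uL),\Lambda_2((1-u)L)\bigr\}.
\]
Integrating over $u$, again with Fatou's lemma, we find that the average of the $b_i$ over a cell is at least $\psi(L)/L-o(1)$, uniformly over the cells. Finally let $\kappa\downarrow2$, and use that $\psi$ is nondecreasing.
\end{proof}

By Lemma \ref{lem:quant}, the theorem applies with any $q>q_\a$ to all intervals which are not longer than (\ref{ci}), and for these the condition on the length is asymptotically void. By (\ref{tail}) and (\ref{psi}), their limiting worst-case average noncoverage is at least
\[
\frac{(1-o(1))\log2}{12\log(1/\a)},\qquad\a\downarrow0 .
\]
This is about $90\%$ of the bound for the LSE in Theorem \ref{th:stair}.

\section{Concluding remarks}
We showed that the consistency of the smoothed bootstrap does not extend uniformly to monotone functions, even if coverage is only required on average over the design. The worst-case average noncoverage has exact order $1/\log(1/\a)$, for every bandwidth with $h\to0$ and $nh^3\to\infty$.

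Recalibration is possible, but expensive. By (\ref{main}), a limiting worst-case average noncoverage of at most $\epsilon$ is reached precisely when $\log(1/\a)$ is at least of order $1/\epsilon$. The length at smooth functions is then at least of order $\epsilon^{-1/3}n^{-1/3}$, as against $\{\log(1/\epsilon)\}^{1/3}n^{-1/3}$ for the uncorrected intervals at level $1-\epsilon$. Theorem \ref{th:stair} shows that, compared with the uncorrected intervals, the length must grow by at least $24\%$ for $\epsilon=0.05$, and by at least $65\%$ for $\epsilon=0.01$.

Theorem \ref{th:any} shows what a better method has to do in the normal model: it must lengthen its intervals in response to features on the scale $n^{-1/3}$. The honest intervals of \cite{Dum,CLX} have data-dependent lengths which adapt to the local behavior of the function.

We have not determined the best constant in (\ref{main}), and the constant in Theorem \ref{th:upper} is not explicit. At conventional levels, other functions may give a lower coverage than our staircases. The upper bound uses that $\tilde f_{nh}$ is monotone, and we have proved it only for the linear boundary correction.

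\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:res}]
By the max-min formula, $\|\hat f_n\|_\infty$ is at most $A$ plus the largest absolute mean of an initial or a final segment of the errors. This is $O_p(1)$. It follows that $\|\tilde f_{nh}'\|_\infty=O_p(1/h)$ and $\|\tilde f_{nh}\|_\infty=O_p(1)$.

For $t\in[h,1-h]$ we have $\hat f_n(t-h)\le\tilde f_{nh}(t)\le\hat f_n(t+h)$. So there is an integer $d=O(nh)$ such that $\hat\mu_{i-d}\le\tilde\mu_i\le\hat\mu_{i+d}$ for $d<i\le n-d$. Telescoping gives $\sum_i|\tilde\mu_i-\hat\mu_i|=O_p(nh)$. By (\ref{weak}), the number of $i$ with $|\hat\mu_i-\mu_i|>x$ is $O_p(1)$ for each $x>0$. All three sequences are uniformly bounded in probability, and hence $n^{-1}\sum_i(\tilde\mu_i-\mu_i)^2=o_p(1)$.

This quantity bounds the squared $d_2$-distance between the empirical laws of the residuals and of the errors. The latter law converges to $F$ in $d_2$, in probability. In particular the mean of the residuals is $o_p(1)$, so centering makes no difference.
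\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
By the switch relation, $\nu_n$ is the largest minimizer of $v\mapsto\sum_{j\le v}(\mu_j+e_j-a_n)$. Subtract the value at $i_n$, divide by $\s_0\sqrt{k_n}=k_nw_n$, put $v=i_n+k_ns$, and interpolate linearly. The process becomes $W_n(s)+\int_0^sm_n$, where $m_n(s)=(\mu_{i_n+\lceil k_ns\rceil}-a_n)/w_n$ and $W_n$ is a normalized partial sum process.

Convergence in $d_2$ implies Lindeberg's condition, so $W_n$ converges to $W$ in distribution, uniformly on compact sets. The functions $m_n$ are nondecreasing, so $\int_0^sm_n\to\int_0^sm$ uniformly on compact sets. Since $m$ takes both signs, there are $c,s_0>0$ such that, for large $n$, $\int_0^sm_n\ge c|s|$ for all $s$ in the domain with $|s|\ge s_0$. By the H\'ajek--R\'enyi inequality, the probability that $|W_n(s)|\ge c|s|$ for some $|s|\ge S$ is $O(1/S)$. The process vanishes at zero, so its minimizers are tight.

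The limit process has an almost surely unique minimizer (Lemma 2.6 of \cite{KP}), and the first assertion follows from the argmin continuous mapping theorem. For the second, note that $\hat\mu_{i_n}>a_n$ if and only if $\nu_n<i_n$, and that $\P(T=0)=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:push}]
Write $r=r_i$, $M=M_i\le r$ and $y=B/(2\sqrt r)$, and extend the errors to an infinite i.i.d.\ sequence. Put $S=\sum_{j=i-M+1}^ie_j$ and $S_k=\sum_{j=i+1}^{i+k}e_j$. By regularity and (\ref{scale}), for $0\le k\le n-i$,
\[
\sum_{j=i-M+1}^{i+k}(\mu_j+e_j-\mu_i-y)\ge S-\tfrac32B\sqrt M+S_k-y\min(k,r)+y(k-r)^+ .
\]
If these sums are all positive, the max-min formula gives $\hat\mu_i>\mu_i+y$. Since $\sqrt M\ge\sqrt r/B$, this happens on the intersection of the independent events
\begin{align*}
A_1&=\{S>(2B+1)\sqrt M\},\\
A_2&=\{S_k-yk>-\sqrt r/B\text{ for all }k\le r,\text{ and }S_r-yr>\sqrt r\},\\
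A_3&=\{S_k-S_r+y(k-r)>-\sqrt r\text{ for all }k>r\}.
\end{align*}

Keep $B$ fixed, let $r\to\infty$, and let the law of the $e_j$ tend to $F$ in $d_2$. Then $\P(A_1)\to\bar\Phi(2B+1)$. By the H\'ajek--R\'enyi inequality,
\[
\P(A_3^c)\le\E e_1^2\sum_{k\ge1}(yk+\sqrt r)^{-2}\le2\,\E e_1^2/B\le\tfrac12
\]
eventually. Next, $\P(A_2)$ tends to the probability that $s\mapsto W(s)-Bs/2$ belongs to
\[
\mathcal A=\Bigl\{\omega:\min_{[0,1]}\omega>-1/B,\ \omega(1)>1\Bigr\}.
\]
By the Cameron--Martin formula and the Cauchy--Schwarz inequality, this probability is at least $e^{-B^2/4}\P(W\in\mathcal A)^2$. The reflection principle gives $\P(W\in\mathcal A)=\bar\Phi(1)-\bar\Phi(1+2/B)\ge c/B$. The lower limit of $\P(A_1)\P(A_2)\P(A_3)$ therefore exceeds $e^{-C_0B^2}$ for all $B\ge5$, if the absolute constant $C_0$ is large enough. This implies the existence of $n_0$ and $\eta_0$.
\end{proof}

\end{document}
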